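\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks,bookmarksnumbered]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Ok}{\texttt{Ok}}
\newcommand{\Alarm}{\texttt{Alarm}}

\title{A Converse Cutoff Theorem for DSLTrans:\\
The Greatest Composable Extension with Complete Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DSLTrans omits negation and recursion so that its model transformations can be verified. L\'ucio recently proved a cutoff theorem for its local fragment and for positive properties, and asked for extensions to negative application conditions, recursion, and absence and uniqueness properties. We determine how far the language can be extended if the new constructs are to compose with the existing ones.

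Let $F$ be an arbitrary computable, isomorphism-invariant transformation of finite models with finite attribute domains. Allow it to be chained with local DSLTrans transformations and called on submodels, and assume that source metamodels have bounded mandatory-association closure. We prove a \emph{Converse Cutoff Theorem}: the resulting language has a sound and complete proof method if and only if it has computable cutoffs. For positive contracts, this happens exactly when $F$ is monotone. For Boolean contracts, which include absence and uniqueness, it happens exactly when $F$ is monotone and every output pattern has a source witness of computably bounded size.

There is therefore a greatest composable extension with complete verification of Boolean contracts. Among transformations whose target elements are identified by a class and a source tuple, it contains only chains of local DSLTrans transformations. We also classify the helper predicates that can be applied to selected collections inside a single transformation. Finally, we obtain cutoffs for single transformations with indirect links, over monadic second-order definable metamodels that are closed under submodels.
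\end{abstract}

\section{Introduction}
\label{sec:intro}

A model-driven toolchain is only as trustworthy as the transformations that connect its stages. In a Turing-complete transformation language, no automatic method can establish every true correctness claim. \textbf{DSLTrans}~\cite{barroca} responds by restricting the language. Its rules match patterns injectively, run in a fixed sequence of layers, and only add structure to the target.

Authors of transformations pay for these restrictions whenever a task needs a test for absence or a recursive traversal. This paper asks how much of that price is necessary for complete verification.

\subsection{Previous Verification Results}

The first DSLTrans provers enumerated path conditions~\cite{lba,selim,oakes}. L\'ucio~\cite{lucio} replaced the enumeration by bounded model checking, justified by a \emph{cutoff theorem}: for local, non-recursive transformations (F-LNR) and bounded positive properties (G-BPP), any violation already occurs on a source model of computable size.

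That paper names the features that defeat its proof, among them negative application conditions (NACs), transitive matching, and properties that assert absence or uniqueness. It proposes restricted NACs, restricted recursion and wider property classes as future work. The failure of one proof leaves much open. A construct might admit a larger cutoff, or a decision procedure of another kind, or at least a complete proof calculus.

\paragraph{What is new.}
We treat all computable constructs at once, with no assumption on the syntax or logic in which they are defined, and give conditions for complete verification that are necessary as well as sufficient. Sufficiency develops the witness argument of~\cite{lucio}. Necessity is the main contribution. Its central step shows that any monotone construct with unbounded witnesses can simulate a universal quantifier, because injective matching can express the deletion of one element.

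\subsection{Contributions of This Paper}

Throughout, models and attribute domains are finite. The cutoffs assume, as in~\cite{lucio}, that mandatory associations force boundedly many elements per retained element.

\begin{enumerate}
\item \textbf{The Converse Cutoff Theorem} (Theorem~\ref{thm:main}). Extend F-LNR by chaining and by calls of a computable transformation $F$ on submodels. Then complete provability, decidability and computable cutoffs coincide. They hold for positive contracts exactly when $F$ is monotone, and for Boolean contracts exactly when $F$ also has computably bounded witnesses. If $F$ treats connected components separately and traces what it creates, the same classification holds for chains that run $F$ once.

\item \textbf{Maximality} (Corollaries~\ref{cor:greatest} and~\ref{cor:maximal}). There is a greatest extension of F-LNR that is closed under chains and calls and has complete verification of Boolean contracts. Its rule-based members, whose target elements are identified by a class and a source tuple, are already chains of F-LNR transformations.

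\item \textbf{A classification without chaining} (Theorem~\ref{thm:guards}). Let rules apply a helper predicate to collections selected by positive conditions. Boolean contracts remain completely verifiable exactly when the helper is a finite union of patterns that may forbid links among their own elements.

\item \textbf{Cutoffs for indirect links} (Theorem~\ref{thm:indirect}). A single transformation that matches the transitive closure of one fixed set of associations has computable cutoffs for Boolean contracts, if conformance is monadic second-order definable and closed under submodels. Chains of such transformations have none.
\end{enumerate}

\subsection{Paper Organization}

\begin{itemize}
\item Section~\ref{sec:example} illustrates the classification, and Section~\ref{sec:defs} gives the definitions.
\item Section~\ref{sec:main} proves the main theorem and its consequences.
\item Section~\ref{sec:single} treats extensions inside a single transformation.
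\item Sections~\ref{sec:related}--\ref{sec:conclusion} discuss related work, limitations and open questions.
\item The appendices derive an explicit cutoff for F-LNR, reduce the lower bounds to one metamodel, and examine the semantics of backward links.
\end{itemize}

\section{Running Example: Extending UML to Java}
\label{sec:example}

Consider three additions to the UML-to-Java transformation of~\cite{lucio}.
\begin{itemize}
\item \texttt{Stub} generates a placeholder method for each class that owns no operation.
\item \texttt{Ancestors} links each class to all its direct and indirect superclasses.
\item \texttt{Views} generates an interface for each \emph{set} of UML properties, linked by one association to the members of the set and by another to the non-members.
\end{itemize}
They illustrate the three outcomes in Table~\ref{tab:example}.

\begin{table}[ht]
\centering
\caption{Verification after adding a construct to chains of F-LNR transformations.}
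\label{tab:example}
\small
\begin{tabular}{llll}
\toprule
\textbf{Construct} & \textbf{Semantic type} & \textbf{Positive contracts} & \textbf{Boolean contracts}\\
\midrule
\texttt{Stub} & not monotone & no complete method & no complete method\\
\texttt{Ancestors} & monotone, not bounded & computable cutoffs & no complete method\\
\texttt{Views} & monotone and bounded & computable cutoffs & computable cutoffs\\
\bottomrule
\end{tabular}
\end{table}

The second row contains the main idea. Call some of the classes other than $u$ and $v$ \emph{good}. Suppose that $u$ inherits from $v$ through good classes only. Suppose also that deleting any one class other than $u$ and $v$ destroys all inheritance from $v$ to $u$. Then every such class is good. The two suppositions only ask whether \texttt{Ancestors} produces a certain link on certain submodels, yet together they assert a universal statement. We will see that this argument needs nothing about inheritance except that its minimal witnesses can be arbitrarily large.

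\section{Transformations, Contracts and Extensions}
\label{sec:defs}

\subsection{Foundational Definitions}

A \emph{signature} is a finite set of classes and associations. A \emph{model} $M$ has a finite, possibly empty, set of elements, each with one class, and a set of directed links labelled by associations. Loops are allowed. Inheritance and finite attribute domains are compiled into classes. We write $|M|$ for the number of elements and $M[X]$ for the submodel induced by $X$.

An \emph{embedding}, or \emph{match}, is an injective map that preserves classes and links. It need not preserve the absence of links. We write $A\subseteq B$ when the inclusion is an embedding.

A \emph{pattern} $\pi(\bar x)$ is a model with a tuple $\bar x$ of distinct elements, its \emph{anchors}. We write $N\models\pi(\bar u)$ if some embedding of $\pi$ into $N$ sends $\bar x$ to $\bar u$. A \emph{positive condition} is a formula built from class tests, links, $=$ and $\ne$ by $\wedge$, $\vee$ and $\exists$. On tuples of distinct elements it is equivalent to a finite disjunction of patterns, obtained by splitting into cases on classes and equalities.

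\begin{definition}[Metamodel]
\label{def:mm}
A \emph{metamodel} consists of a signature, an algorithm deciding an isomorphism-invariant notion of conformance, and a \emph{closure constant} $a\in\mathbb N$. For every conforming $M$ and every set $X$ of its elements, there must be a set $Y\supseteq X$ such that $M[Y]$ conforms and $|Y|\le(a+1)|X|$. The metamodel is \emph{free} if all models conform, in which case we take $a=0$.
\end{definition}

The constant $a$ is the mandatory-association parameter of~\cite{lucio}. All our lower bounds use free metamodels.

\begin{definition}[Transformation]
A \emph{transformation} is a computable map $F$ from models over a signature $\sigma$ to models over a signature containing $\sigma$, such that $M\subseteq F(M)$ and every isomorphism $M\to M'$ extends to an isomorphism $F(M)\to F(M')$.
\end{definition}

Thus $F(M)$ is the whole result of an execution: source, target and trace links.

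\subsection{Steps, Chains and Calls}
\label{sec:steps}

A \emph{step} is a finite set of rules $L\subseteq R$, where $L$ and $R$ are models. On input $N$, each rule fires once for every match of $L$ in $N$. A firing adds fresh copies of the elements of $R\setminus L$, together with the links of $R$. A rule with empty $L$ fires once. Links form a set, so a step can add a link wherever a positive condition holds, regardless of how many matches witness it.

Let $\D$ be the language of finite chains of steps, each applied to the result of the previous one. These are the chains of F-LNR transformations, up to copying of intermediate results:
\begin{itemize}
\item An F-LNR layer is a step. The left side of a rule consists of the match pattern, the backward-linked elements and their traces, with one rule for each way of identifying backward-linked elements. The right side adds the apply pattern and traces from the matched elements to the fresh ones.
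\item The result of a step is the target of a two-layer F-LNR transformation. The first layer copies the elements. The second copies the links and executes each rule $L\subseteq R$, with a backward link from each element of $L$ to its copy.
\end{itemize}

We let a DSLTrans rule fire for every resolution of its backward links. Definition~3.4 of~\cite{lucio} asks for a \emph{unique} resolution. The two readings agree when there is never more than one, as in the two-layer transformations just described. Otherwise uniqueness acts as a negation and destroys the cutoff (Appendix~\ref{app:unique}).

\begin{definition}[Call]
\label{def:call}
Let $F$ have input signature $\sigma$. A \emph{call} of $F$ acts on a model $N$ whose signature contains $\sigma$ (possibly renamed), a further class \texttt{Job} and a further association \texttt{arg}. The \emph{arguments} of a job $r$ are its \texttt{arg}-successors with classes in $\sigma$. With the $\sigma$-links among them, they form a model $N_r$.

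For each job $r$, the call adds a disjoint copy of $F(N_r)$, the \emph{output} of $r$, under fresh class and association names. It also adds an \texttt{out} link from $r$ to each element of this output, and a \texttt{copy} link from each argument to its image there.

The language $\D[F]$ consists of all finite chains of steps and calls of $F$.
\end{definition}

A call expresses an instruction such as ``run $F$ on each package''. A \emph{plain call} has just one job, created for the purpose, whose arguments are all the elements with classes in $\sigma$. It is an ordinary stage of a toolchain.

We call $F$ \emph{componentwise} if $F(A\sqcup B)\cong F(A)\sqcup F(B)$ by an isomorphism fixing $A\sqcup B$, and every element of $F(M)\setminus M$ is joined by a link to an element of $M$. Both \texttt{Stub} and \texttt{Ancestors} are componentwise.

\subsection{Contracts}

\begin{definition}[Contract]
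A \emph{(Boolean) contract} consists of a source pattern $\Pre(\bar x)$, all of whose $p$ elements are anchors, and a Boolean combination $\beta$ of patterns $\pi_1(\bar x_1),\dots,\pi_q(\bar x_q)$ over the result signature, where each $\bar x_i$ is drawn from $\bar x$. It is \emph{positive} if $\beta$ uses only $\wedge$ and $\vee$.

For a transformation $T$, a match $\bar u$ of $\Pre$ in $M$ is \emph{violating} if $\beta(\bar u)$ is false in $T(M)$. A model with a violating match is a \emph{counterexample}.
\end{definition}

A G-BPP property amounts to finitely many positive contracts, one for each choice of classes and attribute values in its precondition. Absence has the form $\neg\pi$, and exclusivity the form $\neg(\pi_1\wedge\pi_2)$. Uniqueness is the absence of a pattern with two witnesses. Propositional combinations of DSLTrans contracts go back to Selim et al.~\cite{selim}.

An \emph{instance} consists of a metamodel, a program and a contract. It is \emph{valid} if it has no conforming counterexample. A number $K$ is a \emph{cutoff} for it if it is valid or has a conforming counterexample with at most $K$ elements.

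A family of instances has \emph{computable cutoffs} if an algorithm finds a cutoff for each of them. It has a \emph{complete proof method} if some algorithm, run on instances of the family, halts on exactly the valid ones. Any sound and complete calculus with checkable proofs gives such an algorithm. Computable cutoffs imply decidability, by exhaustive search, and decidability implies a complete proof method.

\subsection{Monotone and Bounded Transformations}

\begin{definition}
A transformation $F$ is \emph{monotone} if every embedding $A\to B$ extends to an embedding $F(A)\to F(B)$.

A function $w:\mathbb N\to\mathbb N$ is a \emph{witness bound} for $F$ if the following holds. Whenever $|\pi|\le k$, the tuple $\bar u$ lies in $M$, and $F(M)\models\pi(\bar u)$, there is a set $X\supseteq\bar u$ of at most $w(k)$ elements of $M$ with $F(M[X])\models\pi(\bar u)$. We call $F$ \emph{bounded} if it has a computable witness bound.
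\end{definition}

\section{The Converse Cutoff Theorem}
\label{sec:main}

\subsection{Theorem Statement}

\begin{theorem}[Converse Cutoff Theorem]
\label{thm:main}
Let $F$ be any transformation. Consider the instances with a program in $\D[F]$ and a metamodel as in Definition~\ref{def:mm}, either with positive contracts or with Boolean contracts. In each case the following are equivalent.
\begin{enumerate}
\item[(i)] There is a complete proof method.
\item[(ii)] Validity is decidable.
\item[(iii)] There are computable cutoffs.
\item[(iv)] For positive contracts: $F$ is monotone. For Boolean contracts: $F$ is monotone and bounded.
\end{enumerate}
When these hold, cutoffs for a program $T$ are given respectively by
\begin{equation}
\label{eq:cutoffs}
K=(a+1)\,p\qquad\text{and}\qquad K=(a+1)\Bigl(p+\sum_{i=1}^q w_T(|\pi_i|)\Bigr),
\end{equation}
where $w_T$ is a witness bound computable from $T$.

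The equivalences also hold for programs with a single call. If $F$ is componentwise, they hold for programs with a single plain call.
\end{theorem}

We have noted that (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Section~\ref{sec:suff} proves (iv)$\Rightarrow$(iii), and Sections~\ref{sec:tiling}--\ref{sec:finish} prove (i)$\Rightarrow$(iv).

\subsection{From Witness Bounds to Cutoffs}
\label{sec:suff}

The positive case of the first lemma is the witness restriction of~\cite[Lemma~5.3]{lucio}.

\begin{lemma}[Small Violations]
\label{lem:cutoff}
Let $T$ be monotone and let $\bar u$ be a violating match in $M$. There is a set $X\supseteq\bar u$ such that $\bar u$ is violating in every $N$ with $M[X]\subseteq N\subseteq M$. One can take $|X|=p$ if the contract is positive, and $|X|\le p+\sum_i w(|\pi_i|)$ if $T$ has witness bound $w$. Multiplying either bound by $a+1$ gives a cutoff.
\end{lemma}

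\begin{proof}
Let $M[\bar u]\subseteq N\subseteq M$. By monotonicity, each $\pi_i(\bar u_i)$ that is false in $T(M)$ is false in $T(N)$. For a positive contract, $X=\bar u$ therefore suffices.

In general, for each $\pi_i(\bar u_i)$ that is true in $T(M)$, choose a smallest $X_i\supseteq\bar u_i$ with $T(M[X_i])\models\pi_i(\bar u_i)$. Let $X$ be the union of $\bar u$ and these sets. If $M[X]\subseteq N$, these patterns are true in $T(N)$ by monotonicity. So $\beta(\bar u)$ has the same value in $T(N)$ as in $T(M)$.

For the cutoff, take $N=M[Y]$ with $Y\supseteq X$ as in Definition~\ref{def:mm}.
\end{proof}

\begin{lemma}[Closure]
\label{lem:closure}
Steps are monotone and bounded. Chains and calls of monotone transformations are monotone. If the constituents are also bounded, so is the result, and a witness bound can be computed from theirs.
\end{lemma}

\begin{proof}
\textbf{Steps.} An embedding $e:N\to N'$ sends the firing of a rule at a match $\mu$ to its firing at $e\circ\mu$. This map on firings is injective, so $e$ extends to the results.

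Let $t$ be the number of associations in the result, and $m$ the largest size of a left side. A pattern with at most $k$ elements has at most $tk^2$ links. Given a match of it, each of its elements and links is in the input or is produced by a firing. Keep the matched input elements and the left-side match of one firing for each item produced. This gives $w(k)=k+m(k+tk^2)$.

\textbf{Chains.} Let $F$ be followed by $G$. An embedding extends first along $F$ and then along $G$. Suppose that $G(F(M))\models\pi(\bar u)$ with $|\pi|\le k$. There is a set $Z\supseteq\bar u$ of at most $w_G(k)$ elements with $G(F(M)[Z])\models\pi(\bar u)$. Regard $F(M)[Z]$ as a pattern anchored at $\bar u$. It embeds in $F(M[X])$, fixing $\bar u$, for some $X$ of size at most $w_F(w_G(k))$. Monotonicity of $G$ gives $G(F(M[X]))\models\pi(\bar u)$.

\textbf{Calls.} An embedding $e:N\to N'$ restricts to an embedding $N_r\to N'_{e(r)}$ for each job $r$. Extend each of these along $F$. Together with $e$, the extensions form an embedding of the results. In particular, they preserve \texttt{out} and \texttt{copy} links.

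Now let $Z$ be the image of a pattern with at most $k$ elements in the result of the call on $N$. Put $Z_0=Z\cap N$, and let $Z_r\subseteq F(N_r)$ be the part of $Z$ in the output of $r$. If $Z_r\neq\emptyset$, apply $w_F$ to the pattern $F(N_r)[Z_r]$ anchored at $Z_r\cap N_r$. This gives a set $X_r$ of at most $w_F(k)$ arguments. Let $X$ consist of $Z_0$, these jobs $r$, and their sets $X_r$. Then $|X|\le k+k\,w_F(k)$.

In $N[X]$, the argument model of $r$ contains $N_r[X_r]$. By monotonicity, $F(N_r)[Z_r]$ embeds in the new output of $r$, fixing the images of arguments. These embeddings and the identity on $Z_0$ preserve all links among the elements of $Z$. Hence the pattern occurs, with the same anchors, in the result of the call on $N[X]$.
\end{proof}

The two lemmas prove (iv)$\Rightarrow$(iii) and~\eqref{eq:cutoffs}. We also record how to express an output pattern on the source.

\begin{lemma}[Source Patterns]
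\label{lem:source}
Let $F$ be monotone. For a pattern $\pi(\bar x)$ and $n\in\mathbb N$, let $W_{\pi,n}(\bar x)$ be the disjunction of all source patterns $A(\bar v)$, up to isomorphism, with $|A|\le n$ and $F(A)\models\pi(\bar v)$. This disjunction is finite and computable. Moreover, $M\models W_{\pi,n}(\bar u)$ if and only if $F(M[X])\models\pi(\bar u)$ for some $X\supseteq\bar u$ with $|X|\le n$. If $n=w(|\pi|)$ for a witness bound $w$, this is equivalent to $F(M)\models\pi(\bar u)$.
\end{lemma}

\begin{proof}
If $A(\bar v)$ matches at $\bar u$ with image $X$, apply monotonicity to the embedding $A\to M[X]$. Conversely, $M[X]$ anchored at $\bar u$ is one of the disjuncts. The last statement follows from monotonicity and the definition of $w$.
\end{proof}

\subsection{The Tiling Problem}
\label{sec:tiling}

A \emph{tile set} is a finite set $\Theta$ with relations $H,V\subseteq\Theta^2$. It \emph{tiles a torus} if, for some $n\ge1$, there is a map $t:(\mathbb Z/n)^2\to\Theta$ with $(t(i,j),t(i+1,j))\in H$ and $(t(i,j),t(i,j+1))\in V$ for all $i,j$. Gurevich and Koryakov~\cite{gk} proved this property undecidable. It is recursively enumerable, so its complement is not. To rule out a complete proof method, it therefore suffices to compute from each tile set an instance that has a counterexample exactly when the tile set tiles a torus.

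A \emph{grid} is any model with classes $\Theta$ and associations \texttt{right} and \texttt{up}. Its elements are \emph{cells}. A cell is \emph{complete} if it has a \texttt{right}-successor and an \texttt{up}-successor. A \emph{fault} is one of the following:
\begin{itemize}
\item a \texttt{right} link whose pair of classes is not in $H$, or an \texttt{up} link whose pair is not in $V$;
\item a \texttt{right}-then-\texttt{up} walk and an \texttt{up}-then-\texttt{right} walk that start at the same cell and end at different cells.
\end{itemize}
Completeness of a cell and existence of a fault are positive conditions. A grid is \emph{perfect} if it is nonempty, has no fault, and has only complete cells. The following encoding is standard.

\begin{lemma}
\label{lem:grid}
A tile set tiles a torus if and only if it has a perfect grid.
\end{lemma}

\begin{proof}
A tiled torus is a perfect grid. Conversely, in a perfect grid choose a \texttt{right}-successor $f(x)$ and an \texttt{up}-successor $g(x)$ of each cell $x$. As there is no fault, $fg=gf$. By finiteness, $f^n$ and $g^n$ are both idempotent for some $n\ge1$. Take any cell $x_0$ and put $x=f^ng^n(x_0)$. Then $f^n(x)=g^n(x)=x$, and the classes of the cells $f^ig^j(x)$ tile $(\mathbb Z/n)^2$.
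\end{proof}

A counterexample can be forced to have no fault by patterns alone. The extension is needed to force \emph{every} cell to be complete.

\subsection{Monotonicity Is Necessary}

\begin{lemma}
\label{lem:nonmono}
If $F$ is not monotone, there is no complete proof method for programs of $\D[F]$ with one call and the positive contract ``an element of class \Ok{} exists''.
\end{lemma}

\begin{proof}
Fix $A\subseteq B$ such that the inclusion does not extend to an embedding $F(A)\to F(B)$. Let $\bar u=(u_1,\dots,u_\ell)$ list the elements of $A$, and let $\pi$ be $F(A)$ anchored at $\bar u$. Then
\[
F(A)\models\pi(\bar u),\qquad F(B)\not\models\pi(\bar u).
\]
Given a tile set, take the grids as source models and run the following program.
\begin{enumerate}
\item Create a job $r_x$, linked to $x$, for each cell $x$, and one further job $r_0$, marked by a loop. Give each job a fresh copy of $A$ as its arguments, with a link $\texttt{name}_i$ to the copy of $u_i$.
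\item Put a \texttt{grow} loop on $r_x$ if $x$ is complete, and on $r_0$ if some cell exists.
\item For each job with a \texttt{grow} loop, enlarge its argument model from $A$ to $B$. The rule matches the job and its named arguments, so it fires once for each such job.
\item Call $F$.
\item Create an \Ok{} for each fault, and for each job whose output contains $\pi$ at the images of its named arguments. The latter is a pattern over the \texttt{name}, \texttt{copy} and \texttt{out} links.
\end{enumerate}
A job yields an \Ok{} exactly when it was not enlarged. So no \Ok{} is created exactly when the source is a perfect grid. Lemma~\ref{lem:grid} completes the reduction.
\end{proof}

\subsection{Bounded Witnesses Are Necessary}

A monotone transformation supplies no negation. Its large witnesses may also be arbitrary graphs, so we cannot expect to find a grid in them. We instead lay a grid over a witness and use the minimality of the witness to control it.

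Let $h(A,\bar u)$ be an isomorphism-invariant predicate on $\sigma$-models $A$ with an $\ell$-tuple $\bar u$ of distinct elements. It is \emph{preserved under extensions} if $h(A[X],\bar u)$ implies $h(A,\bar u)$ whenever $X\supseteq\bar u$. A pair $(G,\bar u)$ is \emph{critical} if $h(G,\bar u)$ holds but fails after deleting any one element outside $\bar u$.

Given a tile set, a \emph{tagged model} $M$ is a $\sigma$-model with additional \texttt{right} and \texttt{up} links, in which each element carries one tag from the disjoint union $\Theta\sqcup\{1,\dots,\ell\}\sqcup\{\texttt{idle}\}$. Formally, its classes are pairs of a $\sigma$-class and a tag. The elements with tags in $\Theta$ induce a grid, and the words cell, complete and fault refer to this grid.

For a set $X$ of elements, let $M\langle X\rangle$ be the $\sigma$-model induced on $X$. Define
\[
Q(X)\iff h(M\langle X\rangle,\bar u)\text{ for some $\bar u$ in $X$ such that each $u_i$ has tag $i$.}
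\]
Let $X_0$ consist of the complete cells and all elements that are not cells. Membership in $X_0$ is a positive condition.

\begin{lemma}[Deletion Lemma]
\label{lem:deletion}
Suppose that $h$ is preserved under extensions and has arbitrarily large critical pairs. A tile set tiles a torus if and only if some tagged model $M$ satisfies both of the following:
\begin{enumerate}
\item[(a)] $M$ has a cell, and $Q(X_0)$ holds;
\item[(b)] $M$ has no fault, and $Q(M\setminus\{y\})$ fails for every cell $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $M$ satisfies (a) and (b). By preservation under extensions, $Q$ passes from a set to its supersets. If a cell $y$ were incomplete, then $X_0\subseteq M\setminus\{y\}$, and (a) would give $Q(M\setminus\{y\})$, contrary to (b). So the grid of $M$ is perfect, and Lemma~\ref{lem:grid} applies.

Conversely, take a perfect grid with $n$ cells and a critical pair $(G,\bar u)$ with $|G|\ge n+\ell$. Give $u_i$ the tag $i$. Identify the cells of the grid with any $n$ other elements of $G$, copying their tiles and links, and tag the remaining elements \texttt{idle}. Now $X_0$ is the whole model, so (a) holds. There is no fault, and $\bar u$ is the only tuple with tags $1,\dots,\ell$. Criticality therefore gives (b).
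\end{proof}

The lemma needs only the existence of large critical pairs. A reduction based on it never has to construct or recognize one.

\begin{lemma}
\label{lem:unbounded}
If $F$ is monotone and has no witness bound, there is no complete proof method for programs of $\D[F]$ with one call and the contract ``if an \Alarm{} exists, then an \Ok{} exists''.
\end{lemma}

\begin{proof}
For some $k$, no value of $w(k)$ works. There are finitely many patterns with at most $k$ elements, up to isomorphism. So there is one pattern $\pi$ for which the least size of a set $X\supseteq\bar u$ with $F(M[X])\models\pi(\bar u)$ is unbounded, as $(M,\bar u)$ ranges over the pairs with $F(M)\models\pi(\bar u)$.

Let $h(A,\bar u)$ mean $F(A)\models\pi(\bar u)$. It is preserved under extensions, and a set $X$ of least size gives a critical pair $(M[X],\bar u)$. Thus Lemma~\ref{lem:deletion} applies.

Given a tile set, take the tagged models as source models and run the following program.
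\begin{enumerate}
\item Create a marked job $r_0$, and a job $r_y$ linked to $y$ for each cell $y$.
\item Add a \texttt{pick} link from $r_0$ to each element of $X_0$, and from $r_y$ to each source element other than $y$. Injective matching expresses ``other than $y$''.
\item For each \texttt{pick} link from $r$ to $z$, create a fresh argument of $r$ that has the $\sigma$-class of $z$ and is linked to its original $z$.
\item Copy each $\sigma$-link between elements picked by a job to the corresponding arguments of that job.
\item Call $F$.
\item Say that a job \emph{succeeds} if its output contains $\pi$ at the images of arguments whose originals have tags $1,\dots,\ell$. This is a positive condition. Create an \Alarm{} if $r_0$ succeeds and a cell exists. Create an \Ok{} if there is a fault or some $r_y$ succeeds.
\end{enumerate}
The argument models of $r_0$ and $r_y$ are copies of $M\langle X_0\rangle$ and $M\langle M\setminus\{y\}\rangle$. Hence an \Alarm{} exists exactly when (a) holds, and no \Ok{} exists exactly when (b) holds. The contract has a counterexample if and only if the tile set tiles a torus.
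\end{proof}

\subsection{Completing the Proof}
\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove (i)$\Rightarrow$(iv). In both cases $F$ is monotone by Lemma~\ref{lem:nonmono}. For Boolean contracts it has a witness bound by Lemma~\ref{lem:unbounded}, and we must compute one.

Consider the program that makes one plain call of $F$ on its source, over the free metamodel on $\sigma$. Let $\pi(\bar x)$ be a pattern whose anchors have classes in $\sigma$. The \texttt{copy} links turn the condition $F(M)\models\pi(\bar u)$ into a pattern $\pi'(\bar u)$ on the result of this program. For each $n$, form the contract whose precondition is $\bar x$, without links, and whose postcondition is
\[
\pi'(\bar x)\ \rightarrow\ W_{\pi,n}(\bar x).
\]
The $\sigma$-part of the result is $M$ itself. So, by Lemma~\ref{lem:source}, this contract is valid exactly when every occurrence of $\pi$ has a source witness of size at most $n$. This is true for some $n$. Run the proof method on all these contracts, interleaving the runs, until one halts. Taking the largest value found over the finitely many patterns with at most $k$ elements computes $w(k)$.

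Every program used so far has one call. Suppose finally that $F$ is componentwise. In the programs of Lemmas~\ref{lem:nonmono} and~\ref{lem:unbounded}, each element with a class in $\sigma$ is an argument of exactly one job, and no $\sigma$-link joins arguments of different jobs. One plain call, made with a fresh job class, therefore computes the disjoint union of the required outputs. An element of that union belongs to the output of $r$ exactly when it is the image of an argument of $r$ or is adjacent in the union to such an image. One further step restores the \texttt{out} links from this positive condition, and both reductions proceed as before.
\end{proof}

Appendix~\ref{app:digraph} shows that the two reductions can moreover use one fixed source metamodel, with one class, one association and no constraints.

\subsection{Significance}

Call a language of transformation programs \emph{composable} if it contains the steps, and chains and calls of its programs can be formed effectively within it.

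\begin{corollary}[Greatest Verifiable Language]
\label{cor:greatest}
If a composable language has a complete proof method for Boolean contracts, all its transformations are monotone and bounded. Conversely, the programs for monotone bounded transformations, each supplied with a witness bound, form a composable language with computable cutoffs. For positive contracts, the same holds with all monotone transformations.
\end{corollary}

\begin{proof}
A composable language that contains $F$ effectively contains $\D[F]$, so Theorem~\ref{thm:main} applies. The converse is Lemmas~\ref{lem:cutoff} and~\ref{lem:closure}.
\end{proof}

In particular, if $\D[F]$ and $\D[G]$ each have a complete proof method, then so does the language with both constructs. Extensions can be assessed one at a time.

Many transformations create target elements by matched rules, even when their guards and bindings run arbitrary code. Call $F$ \emph{rule-based} if its results have the following form. Created elements have classes outside the source signature, and each such class $C$ has an arity $m_C$. An element of class $C$ has exactly one incoming link $\texttt{trace}_j$ for each $j\le m_C$. These links come from distinct source elements, which form its \emph{key}. No two elements share both class and key. All other created links join created elements and use associations other than the $\texttt{trace}_j$. The class can record the name of the creating rule. There is no restriction on how $F$ decides which elements and links to create.

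\begin{corollary}[Maximality of DSLTrans]
\label{cor:maximal}
Let $F$ be rule-based. Then $\D[F]$ has a complete proof method for Boolean contracts if and only if $F$ is computed, up to isomorphism and the hiding of auxiliary classes and associations, by a chain in $\D$.
\end{corollary}

\begin{proof}
Chains in $\D$ are monotone and bounded, and hiding preserves both properties. Theorem~\ref{thm:main} gives the ``if'' direction.

Conversely, a complete proof method makes $F$ monotone and bounded. The statement ``there is an element of class $C$ with key $\bar u$'' is a pattern anchored at $\bar u$, once the classes of $\bar u$ are fixed. So is ``the elements $(C,\bar u)$ and $(C',\bar v)$ exist and are joined by an $\alpha$-link'', once the overlap of the two keys is also fixed. By Lemma~\ref{lem:source}, each of these finitely many statements is a finite disjunction of source patterns.

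Four steps now compute $F$. The first creates an auxiliary candidate for each $C$ and each tuple of $m_C$ distinct source elements, with numbered links to the entries. The second puts a loop on each candidate whose existence condition holds. The third creates one element of class $C$, with its traces, for each looped candidate. The fourth adds the links whose conditions hold.
\end{proof}

For example, suppose that a recursive definition determines the links of a rule-based transformation. It can be admitted into composable programs, with complete verification of Boolean contracts, only if the transformation can be written without recursion.

The greatest language does go beyond $\D$, through the way it creates elements. The transformation \texttt{Views} is monotone: an embedding $e$ extends by sending the interface for $S$ to the interface for $e(S)$. It also has witness bound $k+k^2$. Given a match, let $X$ contain the matched source elements and one element separating each pair of matched sets, and replace each set $S$ by $S\cap X$. Yet \texttt{Views} has exponentially large results, whereas each chain in $\D$ has results of polynomial size.

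\subsection{Claim Boundary}

\begin{description}
\item[What is proved:] An exact criterion for complete verification of $\D[F]$, for every computable, isomorphism-invariant $F$.
\item[What is not claimed:] That an individual program using a non-monotone or unbounded construct cannot be verified, or that every restriction on where such a construct is used must fail. Section~\ref{sec:single} exhibits restrictions that succeed.
\item[Where calls on submodels matter:] The plain-call statement needs a hypothesis on $F$. Let $F$ add one flag element exactly when its input has no element of class $C$. It is not monotone. However, a program with only plain calls of $F$ makes a fixed number of tests. For each sequence of outcomes it behaves as a chain in $\D$, and a Boolean contract can refer to the outcomes through marker elements. Validity is therefore decidable for these programs.
\end{description}

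\section{Extensions Inside a Single Transformation}
\label{sec:single}

\subsection{Helper Predicates}

A similar limit appears without chaining. Let $h(A,\bar u)$ be a decidable, isomorphism-invariant predicate on $\sigma$-models with $\ell$ distinct elements, called a \emph{helper}. We let an F-LNR rule with matched elements $\bar x$ carry \emph{guards}
\[
h\bigl(\texttt{select}(z\mid\varphi(\bar x,z)),\ \bar y\bigr),
\]
where $\varphi$ is a positive condition on the source and $\bar y$ is drawn from $\bar x$. A guard fixes a map from source classes to classes of $\sigma$, and a source association for each association of $\sigma$. It evaluates $h$ on the resulting $\sigma$-model induced by $\bar y$ and the selected elements. A rule fires only when all its guards hold. To model a NAC, take $h$ to be the negation of a pattern.

An \emph{induced pattern} is a pattern whose matches must also preserve the absence of links among its elements.

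\begin{theorem}[Helper Classification]
\label{thm:guards}
Consider single F-LNR transformations with guards that use $h$, over metamodels as in Definition~\ref{def:mm}. For positive contracts, and also for Boolean contracts, complete provability, decidability and computable cutoffs are equivalent. They hold
\begin{enumerate}
\item[(a)] for positive contracts if and only if $h$ is preserved under extensions;
\item[(b)] for Boolean contracts if and only if $h$ is a finite disjunction of induced patterns.
\end{enumerate}
The lower bounds hold for transformations with one layer.
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Let $h$ be preserved under extensions, as any disjunction of induced patterns is. Passing from $M[X]$ to $M$ can only enlarge a selected collection, and does not change the links among its old members. So true guards remain true. By induction on layers, each firing on $M[X]$ is a firing on $M$. The transformation is thus monotone for inclusions of induced submodels, and the cutoffs of Lemma~\ref{lem:cutoff} use no other inclusions. This gives sufficiency in (a).

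In (b), a true guard remains true in any induced submodel that contains $\bar x$, the image of one induced pattern of $h$, and witnesses for $\varphi(\bar x,z)$ for the selected elements $z$ of that image. The number of these elements is bounded in terms of the guard. A firing depends only on its match, these elements, and the earlier firings that created its backward-linked elements. Induction on layers gives a computable witness bound, and Lemma~\ref{lem:cutoff} applies.

\textbf{Necessity of preservation.} Suppose that $h(B[X],\bar u)$ holds and $h(B,\bar u)$ fails. Given a tile set, extend the signature of grids by the associations of $\sigma$ and a class $C_v$ for each element $v$ of $B$. Guards read $C_v$ as the class of $v$. Declare two more kinds of fault: two elements of the same class $C_v$, and a $\sigma$-link from a $C_v$-element to a $C_{v'}$-element that $B$ does not have from $v$ to $v'$.

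The transformation creates an \Ok{} for each fault. It also creates one for each match of a cell $x$ and elements $\bar y$ of classes $C_{u_1},\dots,C_{u_\ell}$ that passes the following guard. The guard selects the $C_v$-elements for $v\in X$ and, if $x$ is complete, for all other $v$ too.

The precondition of the contract is one cell together with a copy of $B$ over the classes $C_v$. The postcondition asks for an \Ok. In a fault-free source that matches the precondition, the elements other than cells induce exactly $B$ over $\sigma$. The guard then holds exactly at the incomplete cells. So a counterexample exists if and only if a perfect grid exists.

\textbf{Necessity of finiteness.} Let $h$ be preserved under extensions. By deleting elements one at a time, every pair satisfying $h$ can be reduced to a critical pair. Hence $h$ is the disjunction of its critical pairs, read as induced patterns. If it is not a finite disjunction, it has arbitrarily large critical pairs.

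Take the tagged models as source models, and use rules that match a cell $y$ and a tuple with tags $1,\dots,\ell$, which is passed to the guard. One group of rules selects $X_0$ and creates an \Alarm. Another selects all $z\ne y$ and creates an \Ok. Faults also create an \Ok. By Lemma~\ref{lem:deletion}, the contract ``if an \Alarm{} exists, then an \Ok{} exists'' has a counterexample exactly when the tile set tiles a torus.
\end{proof}

For Boolean contracts, then, the only admissible gain in expressiveness from such helpers is the ability to forbid links among the elements of a pattern. Even this gain is lost under chaining, since the transformation that marks each $\alpha$-link having no reverse link is componentwise and not monotone.

\subsection{Indirect Links}

Fix a set $S$ of source associations. An \emph{indirect link} $u\leadsto v$ holds if there is a nonempty directed walk of $S$-links from $u$ to $v$. Let $M^+$ be $M$ with these links added as a new association. For nonempty $S$, the map $M\mapsto M^+$ is monotone and componentwise, and long paths show that it has no witness bound. By Theorem~\ref{thm:main}, computing indirect links at one intermediate stage of a chain rules out complete verification of Boolean contracts.

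Computing them on the source alone is different. We use two published results. First, an inclusion-minimal set of arcs that provides directed paths for $d$ given pairs of vertices has cutwidth, and hence treewidth, at most $7d$~\cite[Theorem~1.3]{fm}. Second, it is decidable whether a given sentence of monadic second-order logic (MSO) has a finite model of treewidth at most a given number~\cite{courcelle}.

\begin{theorem}[Cutoffs with Indirect Links]
\label{thm:indirect}
Suppose that conformance is given by an MSO sentence and is preserved by deleting elements and links. Consider single F-LNR transformations extended by indirect links in match patterns, all over the same set $S$. They have computable cutoffs for Boolean contracts, whose preconditions may also use these links.
\end{theorem}

The hypothesis permits typing constraints, upper multiplicities and acyclic containment. It excludes mandatory associations.

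\begin{proof}
Regard the transformation as an F-LNR transformation $T$ applied to $M^+$, and let $M$ be a conforming counterexample. By Lemmas~\ref{lem:cutoff} and~\ref{lem:closure}, there is a set $X$ such that every $N$ with $M^+[X]\subseteq N\subseteq M^+$ is a counterexample for $T$. Here $|X|\le n$, with $n$ computable from the instance.

For distinct $u,v\in X$ with $u\leadsto v$, demand a path from $u$ to $v$. For $u\in X$ with $u\leadsto u$, keep the first link $(u,u')$ of a closed walk and, if $u'\ne u$, demand a path from $u'$ to $u$. There are at most $n^2$ demands. Choose a minimal set of $S$-links of $M$ that meets them. Let $M'$ consist of $M[X]$, the kept links and this minimal set, with their endpoints.

Then $M'$ conforms, and it is a counterexample because $M^+[X]\subseteq(M')^+\subseteq M^+$. Deleting $X$ from $M'$ leaves only links of the minimal set. So $M'$ has treewidth at most $7n^2+n$.

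By Lemma~\ref{lem:source}, each pattern of the postcondition is effectively a finite disjunction of patterns over $M^+$. Since $\leadsto$ is MSO-definable, so is the property of being a conforming counterexample. Decide whether this property has a model of treewidth at most $7n^2+n$. If it has none, the instance is valid and $0$ is a cutoff. Otherwise, search for a conforming counterexample and return its size.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Verification of Model Transformations}

\textbf{DSLTrans.} The closest work is~\cite{lucio}, from which we take the F-LNR fragment, the closure constant and the monotone witness argument. It gives sufficient conditions for a cutoff with positive properties. The earlier provers~\cite{lba,selim,oakes} also concern a fixed language. None of these works characterizes the admissible extensions.

\textbf{Model finding.} Encodings into bounded model finders, such as~\cite{buttner}, accept richer languages and leave the scope to the user. Nelson et al.~\cite{nelson} compute sufficient scopes for a sorted fragment of Alloy. Their bounds, like our cutoff for F-LNR itself, belong to the family of small-model arguments for the Bernays--Sch\"onfinkel--Ramsey class~\cite{bgg}.

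\subsection{Undecidability of Particular Extensions}

Many individual extensions of such fragments are known to be undecidable. Examples are guarded negation combined with inequalities~\cite{barany}, and transitive closure added to weak universal logics~\cite{immerman}. Lemma~\ref{lem:nonmono} follows the familiar route from negation to tilings. Lemma~\ref{lem:unbounded} differs in that nothing is known about the construct beyond the size of its minimal witnesses. This case is not confined to recursion: over finite structures, even first-order properties can be preserved under extensions and have unbounded minimal models, as shown by Tait and, for graphs, by Chen and Flum~\cite{chenflum}.

Our proof relies on inequality. Without it, there are recursive query languages that allow nesting and have decidable containment~\cite{rk}.

\subsection{Maximality Theorems}

The idea of characterizing a logic as the strongest one with a complete proof method is due to Lindstr\"om~\cite{lindstrom}. Van Benthem, ten Cate and V\"a\"an\"anen~\cite{vbtcv} carry his theorem down to extensions of three-variable logic over binary vocabularies. Closer in spirit are two results on words. Zetzsche, Kuske and Lohrey~\cite{zkl} show that a Boolean-closed full trio containing a non-regular language contains the arithmetical hierarchy. Boja\'nczyk et al.~\cite{bksz} show that adding a non-regular language with a neutral letter to MSO over infinite words makes the logic undecidable.

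In those settings, negation and quantifier alternation are available from the start. Here the base language has neither, and negation occurs only at the outermost level of a contract. The Deletion Lemma obtains the missing quantifier from the extension itself. We know of no earlier theorem of this kind for a model transformation language.

\section{Threats to Validity}

\textbf{Internal validity.} The proofs have not been mechanized. The main theorem relies on one external result, the undecidability of torus tiling. Theorem~\ref{thm:indirect} also relies on~\cite{fm} and~\cite{courcelle}.

\textbf{External validity.} The lower bounds allow arbitrary graphs as sources, and need not persist if sources are confined to a class such as trees. Conversely, the cutoffs do not cover metamodels without a finite closure constant. We make no claim about solver performance.

\textbf{Construct validity.} A contract quantifies universally over source matches and then combines patterns propositionally. Other property languages, or more restrictive ways of using an extension than calls and guards, may lead to other boundaries.

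\section{Conclusion and Future Work}
\label{sec:conclusion}

For composable extensions of local DSLTrans, a cutoff exists whenever any complete verification method does. Monotonicity is the exact requirement for positive contracts, and computably bounded witnesses are the exact additional requirement for Boolean contracts. Among rule-based transformations, chains of F-LNR transformations already express everything that meets both.

Open questions include:
\begin{itemize}
\item \textbf{Non-injective matching:} whether a greatest verifiable composable language exists when patterns cannot express inequality.
\item \textbf{Plain calls:} a classification of the transformations that are not componentwise when only plain calls are allowed.
\item \textbf{Indirect links:} the optimal size of the cutoff in Theorem~\ref{thm:indirect}.
\end{itemize}

\appendix

\section{An Explicit Cutoff for Absence and Uniqueness}

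\begin{proposition}
Let $T$ be an F-LNR transformation with layers $0,\dots,d$, whose rules have at most $m\ge1$ match elements and at most $b$ backward links. Let $\|\pi\|$ count the elements and links of $\pi$. Over a metamodel with closure constant $a$, every Boolean contract has the cutoff
\[
K=(a+1)\Bigl(p+m\,(1+b+\dots+b^d)\sum_i\|\pi_i\|\Bigr).
\]
Exponential growth in $d$ is necessary, already for $m=3$, $b=2$ and contracts of constant size.
\end{proposition}

\begin{proof}
Define the support of a firing as its source match together with the supports of the firings that created its backward-linked elements. Traces are created together with their target element, so a firing recurs on every induced submodel that contains its support. In layer $j$, a support has at most $m(1+b+\dots+b^j)$ elements. To preserve an occurrence of $\pi_i$, keep its source elements and one support for each created element or link. The proof of Lemma~\ref{lem:cutoff} then gives $K$.

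For the lower bound, use source classes $C_0,\dots,C_d$ and one child association. Layer $0$ creates a $D_0$ for each $C_0$. Layer $j$ matches a $C_j$ with two children of class $C_{j-1}$, each backward-linked to a $D_{j-1}$, and creates a $D_j$. Further rules create an \Ok{} if some element has two parents. Consider the contract ``if a $D_d$ exists, then an \Ok{} exists''. The complete binary tree of height $d$ is a counterexample, and every counterexample contains it. This tree has $2^{d+1}-1$ elements.
\end{proof}

\section{One Source Metamodel Suffices}
\label{app:digraph}

Lemmas~\ref{lem:nonmono} and~\ref{lem:unbounded} hold for the free metamodel of directed graphs. List the classes and associations of the source signature used there as $s_0,\dots,s_{n-1}$, where $n\ge2$. Encode an element of class $s_i$ as a looped vertex on a directed cycle of length $n+i$. Encode an $s_i$-link as a directed path of length $n+i$ between the corresponding looped vertices, closed if they coincide. All other vertices on these paths and cycles are fresh and have no loop.

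Two steps decode a graph. The first creates an element for each match of a class cycle and links it to the looped vertex. The second creates a link for each match of a link path. All lengths lie in $[n,2n)$, so in an encoding no match runs through two of the paths or cycles. Hence every model is the decoding of some graph, and every graph decodes to some model. Both contracts have empty preconditions, so prefixing these two steps to the program does not change validity.

\section{Unique Backward Resolution}
\label{app:unique}

\begin{proposition}
If a rule is blocked whenever one of its backward links has several resolutions, then two-layer F-LNR transformations with G-BPP properties have no complete proof method, and hence no computable cutoffs.
\end{proposition}

\begin{proof}
Given a tile set, attach a parity $i\in\{0,1\}$ to each tile and require neighbours to have opposite parities. This preserves torus tilability, since periods can be doubled.

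The first layer creates a $\texttt{Mark}_i$ for each cell of parity $i$. It creates another for each match of such a cell with a \texttt{right}-successor and an \texttt{up}-successor of parity $1-i$, which may coincide. It also creates an \Ok{} for each fault. The second layer matches a cell of parity $i$ with a backward link to a $\texttt{Mark}_i$, and creates an \Ok.

In a fault-free grid, a cell of parity $i$ is traced to exactly one $\texttt{Mark}_i$ if and only if it is incomplete. So the property ``for every cell, an \Ok{} exists'' is violated exactly by the perfect grids.
\end{proof}

The cutoff theorem of~\cite{lucio} therefore needs either the semantics of Section~\ref{sec:steps} or the hypothesis that backward links never have more than one resolution.

\end{document}
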